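# Lifetime of the long student phase of a sigmoidal unit with weak weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a single error-function unit, trained by Langevin dynamics on noise-free Gaussian examples of a matching rule, remains in the phase with a very long student vector. The training temperature is arbitrary but fixed. The input dimension $N$ tends to infinity and the weight decay tends to zero, at most polynomially fast in $N$. For students prepared in the long phase we prove that there is a sharp spinodal number of examples, which we give in closed form. Below it the lifetime is exponential in $N$, with an exponent that we calculate exactly, although the energy has no local minimum among long students. Above it the student reaches the teacher in a time which equals the inverse weight decay up to logarithmic factors. No replica assumption is needed.

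---

First order transitions are a familiar outcome of the statistical physics of learning [1, 2]. They usually concern the direction of the student vectors. Ahr, Biehl and Schlösser [3] found one which concerns their length and already occurs in a single sigmoidal unit. With weak weight decay, a well generalizing student coexists with a much longer one whose output is saturated. Their calculation was restricted to the high-temperature limit, and their simulations showed hysteresis. Here we ask how long the long state survives at a finite training temperature, and how many examples are needed to destroy it.

Related questions have been studied in other models. Free energy wells give lower bounds on hitting times in tensor estimation [4]. Bandeira, Maillard, Nickl and Wang [5] constructed regression models in which a unimodal posterior has an entropic barrier, and proved exponential lower bounds. Polynomial upper bounds are known for starting points in a region of log-concavity [6] and, in spiked models, at sufficiently large signal strength [7]. Delayed generalization has also been related to large weight norms [8] and to activated escape from metastable states of deep linear networks [9]. These works do not give a threshold at which upper and lower bounds meet for a nonlinear neuron with a fixed training set. We obtain this threshold, and the escape exponent below it, at every fixed temperature.

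We consider the $K=1$ model of [3]. Let $w=J/\sqrt N$ be the student vector and $b=B/\sqrt N$ the teacher vector, with $|b|=1$. The $P=\alpha N$ inputs $\xi_\mu\in\mathbb R^N$ are independent standard Gaussian vectors. With $x_\mu=w\cdot\xi_\mu$, $y_\mu=b\cdot\xi_\mu$ and $g(x)=\operatorname{erf}(x/\sqrt2)$, energy and training process are

$$
H=\tfrac12\sum_{\mu=1}^P\big(g(x_\mu)-g(y_\mu)\big)^2+\lambda N|w|^2,\qquad dJ=-\beta\nabla_JH\,dt+\sqrt2\,dW_t. \tag{1}
$$

Without examples the equilibrium length of $w$ would be $L=(2\tilde\lambda)^{-1/2}$, where $\tilde\lambda=\beta\lambda$. We write $r=|w|/L$, and $\theta$ for the angle between $w$ and $b$. For fixed $\delta\in(0,1]$, let

$$T=\inf\{t:\ |w_t-b|\le\delta\}.$$

At this time the generalization error is at most $\delta^2/\pi$. For a long student with small $\theta$ it is close to $1/6$.

The results are expressed in terms of

$$
f(x)=e^{\beta(1-g(x)^2)/2}-1,\qquad I(\beta)=\int_{-\infty}^{\infty}f(x)\,dx,\qquad \kappa=\frac{\alpha I(\beta)}{\sqrt{2\pi}\,L} \tag{2}
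$$

and the function

$$
\phi(r)=\frac{r^2}{2}-\ln r-\frac{\kappa}{r},\qquad \phi'(r)=\frac{r^3-r+\kappa}{r^2}. \tag{3}
$$

For $\kappa<\kappa_c=2/\sqrt{27}$ it has a local maximum at $r_-$ and a local minimum at $r_+>r_-$. For $\kappa>\kappa_c$ its derivative is positive everywhere.

Throughout, $\beta$ and $\kappa$ are fixed and positive, $P$ is rounded down to an integer, and

$$
N\to\infty,\qquad L\to\infty,\qquad \ln L=O(\ln N). \tag{4}
$$

Since $L$ may diverge arbitrarily slowly, this includes the thermodynamic limit followed by $\tilde\lambda\to0$. We write "whp" for "with probability tending to one".

**Theorem.** *Take the limit (4), and draw $w_0$ from the Gibbs distribution conditioned on $r\ge r_0$, where $r_0>0$ is fixed.*

*(a) If $\kappa<\kappa_c$ and $r_-<r_0\le r_+$, then in probability*
$$N^{-1}\ln T\to\Gamma:=\phi(r_-)-\phi(r_+)>0 .$$

*(b) If $\kappa>\kappa_c$, then whp*
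$$L^2(\ln L)^{-20}\le T\le L^2(\ln L)^{70}.$$

*(c) If $\kappa>\kappa_c$ and $r_0>\kappa$, then $r(w_{sL^2})$ converges in probability to the solution of $dr/ds=-\phi'(r)$ with $r(0)=r_0$. The convergence is uniform on every interval $[0,s_0]$ on which this solution exceeds $\kappa$.*

*The upper bounds on $T$ in (a) and (b) also hold uniformly over all starting points with $r\le(\ln L)^2$ and $\theta\le(\ln L)^2/\sqrt L$.*

The spinodal is therefore located at

$$
\alpha_s=\frac{2}{I(\beta)}\sqrt{\frac{\pi}{27\,\tilde\lambda}}\;. \tag{5}
$$

We first calculate the quenched free energy of long students, which yields the lower bound in (a). A monotonic free energy would not by itself prove fast escape, because the random landscape might contain traps which the order parameters do not detect. We exclude these in a cone around the teacher by constructing a vector field. Finally we turn to the dynamics.

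Up to a term which does not depend on $w$, the quantity $\beta H$ equals

$$
V=V_0+V_1+\tfrac12Nr^2,\qquad V_0=-\sum_\mu\ln\big(1+f(x_\mu)\big),\qquad V_1=\beta\sum_\mu q_\mu, \tag{6}
$$

where $q_\mu=|g(y_\mu)|-g(x_\mu)g(y_\mu)\in[0,2]$. Let $Z$ be the measure $e^{-V}dw$, with $dw$ normalized to give the unit ball volume one. The process $w_t$ is reversible with respect to $Z$ and has generator $\mathcal L=N^{-1}(\nabla^2-\nabla V\cdot\nabla)$. We put

$$a=\theta\sqrt L,\qquad h=(\ln L)^2,\qquad \varepsilon=h^{-3},\qquad \ell=h^8 .$$

Every fixed power of $h$ is negligible compared with any positive power of $L$ or $N$. Positive constants $c,C$ may depend on the fixed parameters.

**Lemma 1.** *(i) For $\varrho\in\{0,h,h^8/2\}$, whp*
$$Z\big(r\ge 1/(2h),\ \max(r,a)\ge\varrho\big)\le e^{N(Ch-c\varrho^2)}.$$

*(ii) There is a constant $c_*$ such that, for fixed $0<r_1<r_2\le\infty$, in probability*
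$$N^{-1}\ln Z(r_1\le r\le r_2)-\tfrac12\ln L\ \to\ c_*-\min_{[r_1,r_2]}\phi .$$

*Proof.* The Boltzmann factor of one example, $G=(1+f(x))e^{-\beta q}$, lies in $[e^{-2\beta},e^{\beta/2}]$. The arcsine formula used in [3] gives

$$
\mathbb Eq=\frac12-\frac2\pi\arcsin\frac{|w|\cos\theta}{\sqrt{2(1+|w|^2)}}\ \ge\ c\theta^2 . \tag{7}
$$

Since $G\le1+f-cq$ and $\mathbb Ef\le I/(\sqrt{2\pi}|w|)$, we obtain

$$\mathbb Ee^{-V}\le\exp N(\kappa/r-r^2/2-ca^2).$$

The volume element is $e^{o(N)}(rL\sin\theta)^{N-2}r\,dr\,da\,d\sigma$. Here $\sigma$ is the uniform probability measure on the sphere of fixed $(r,a)$, and $L\sin\theta\le a\sqrt L$. Markov's inequality proves (i). It also shows that in (ii) we may restrict $(r,a)$ to a large compact subset of $(0,\infty)^2$.

Uniformly on such a set,

$$
\mathbb Ef\sim\frac{I}{\sqrt{2\pi}\,rL},\qquad \mathbb Eq\sim\frac{a^2}{\pi L},\qquad \mathbb Ef^2=O(L^{-1}),\qquad \mathbb Eq^2=O(L^{-3/2}).
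$$

For the last estimate, use $q\le|y|(1-g(|x|))$ when $xy\ge0$, and $q\le2|y|$ otherwise. These two cases contribute $O(L^{-2})$ and $O(\theta^3)$. As $G-1=f-\beta q+O(fq+q^2)$, it follows that

$$
\alpha(\mathbb EG-1)=\kappa/r-c_1a^2+o(1),\qquad c_1=\sqrt{2/\pi}\,\beta\kappa/I. \tag{8}
$$

Markov's inequality now gives the upper bound in (ii), with $c_*=\max_a(\ln a-c_1a^2)$.

For the lower bound fix $(r,a)$. Let $z_k=\int\prod_{\mu\le k}G_\mu\,d\sigma$, and let $\langle\cdot\rangle_k$ denote the corresponding Gibbs average over independent replicas. We have $z_{k+1}/z_k=\langle G_{k+1}\rangle_k$ and $|G-1|\le f+\beta q$. Moreover $\ln u\ge u-1-C(u-1)^2$ for $u\ge e^{-2\beta}$. Hence

$$
\mathbb E\ln\frac{z_{k+1}}{z_k}\ge\mathbb EG-1-C\,\mathbb Eq^2-C\,\mathbb E\big\langle\mathbb E_\xi f(w\cdot\xi)f(w'\cdot\xi)\big\rangle_k. \tag{9}
$$

If the replicas are at distance $d$, the covariance determinant of $(w\cdot\xi,w'\cdot\xi)$ is $\frac14|w+w'|^2d^2\ge cL^2d^2$. The inner expectation in (9) is thus at most $CL^{-1}\min(1,1/d)$.

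The Gibbs probability of $d\le L^{1/4}$ is a ratio with denominator $z_k^2$. The sphere has radius of order $\sqrt L$, and $\mathbb EG^2\le1+C/L$. So the numerator has expectation at most $e^{CN}(CL^{-1/4})^{N-2}$. By the inequalities of Jensen and Chebyshev, whp

$$\ln z_k\ge-\beta\sum_{\mu\le P}\int q_\mu\,d\sigma\ge-CN\quad\text{for all }k.$$

The expected probability of $d\le L^{1/4}$ therefore vanishes uniformly in $k$, and both error terms in (9) are $o(1/L)$. Summation gives $\mathbb E\ln z_P\ge P(\mathbb EG-1)-o(N)$.

Now take a small box in $(r,a)$ at the optimum. Jensen's inequality and (8) give the required lower bound on $\mathbb E\ln Z(\text{box})$, with an error per dimension which vanishes with the size of the box. Removing one example changes $\ln Z(\text{box})$ by a quantity of mean square at most $C\sup\mathbb E(G-1)^2=O(1/L)$. By the Efron–Stein inequality its variance is $O(N)$, which completes the proof. ∎

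Next we collect properties of the training set which hold simultaneously for all students. For an index set $S$, let $X_S$ be the matrix with rows $\xi_\mu$, $\mu\in S$, and let $\Pi_S$ be the orthogonal projection onto its kernel. For $A\subset\mathbb R^N$, let $n(A)$ be the number of inputs in $A$ and $\gamma(A)$ its Gaussian measure.

**Lemma 2.** *Whp all of the following hold.*

*(i) For every intersection $A$ of at most three half-spaces, $\big|\sqrt{n(A)}-\sqrt{P\gamma(A)}\big|\le C\sqrt{N\ln L}$.*

*(ii) For every $S$, $\|X_S\|^2\le C(|S|+N)\ln L$.*

*(iii) If $|S|\le(1-\varepsilon)N$, then $X_S^TX_S$ has at least $|S|-\varepsilon N$ eigenvalues not smaller than $\varepsilon^2N/64$.*

*(iv) If $|S|\le(1-\varepsilon)N$, and $S'$ is disjoint from $S$ with $|S'|\le h^{10}N$, then*
$$\sum_{\mu\in S'}\left|\frac{|\Pi_S\xi_\mu|^2}{N-|S|}-1\right|\le\varepsilon N .$$

*Proof.* Consider a class of sets which cuts out at most $m$ subsets from any $2P$ points. The relative deviation inequalities of Vapnik and Chervonenkis [10, Theorem 5.1] state that, with probability at least $1-2e^{-N}$, both $(P\gamma-n)/\sqrt{P\gamma}$ and $(n-P\gamma)/\sqrt n$ are at most $2\sqrt{\ln m+N+\ln4}$ throughout the class. Here $\ln m\le CN\ln L$, which proves (i).

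For $k\le N$, the singular values of a $k\times N$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [11]. There are at most $e^{CN\ln L}$ sets with $|S|\le N$, so a union bound gives (ii) for these. Larger sets are split into blocks.

For (iii), let $\sigma_i$ be the singular values of $X_S$. The function $[\sum_i(\varepsilon\sqrt N/4-\sigma_i)_+^2]^{1/2}$ is 1-Lipschitz in the matrix entries, and it has median zero by the bound just quoted. If (iii) fails for $S$, its square is at least $\varepsilon^3N^2/64$. By Gaussian concentration this has probability at most $e^{-\varepsilon^3N^2/128}$, which suffices for the union bound.

In (iv), condition on $X_S$. The ratios are then independent copies of $\zeta=\chi^2_d/d$, where $d=N-|S|\ge\varepsilon N$, and $\mathbb Ee^{\sqrt d\,|\zeta-1|}\le C$. The failure probability is at most $C^{h^{10}N}e^{-(\varepsilon N)^{3/2}}$, and there are at most $e^{CNh^{11}}$ pairs $(S,S')$. ∎

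From now on we assume these properties and work in the region

$$D=\{w:\ 1/h<r<h^8,\ a<h^8\}.$$

Let $\mathcal N=\{\mu:|x_\mu|\le2\ell\}$. For $r\ge1/h$, Lemma 2 gives $|\mathcal N|\le CNh^9$ and $\|X_{\mathcal N}\|^2\le CNh^{10}$. In the sums below, examples outside $\mathcal N$ carry a factor $Ce^{-\ell^2}$, which is smaller than every power of $1/L$. By Lemma 2(ii), their total contribution is at most $N/L$. In particular, at any angle,

$$
\sum_\mu\big(f(x_\mu)+|x_\mu|g'(x_\mu)\big)\le CNh^9\qquad(r\ge1/h). \tag{10}
$$

Since $y_\mu=x_\mu/|w|+\xi_\mu\cdot(b-w/|w|)$, we have $\sum_{\mathcal N}y_\mu^2\le CNh^{10}(1+a)^2/L$. Inserting this into $\nabla V_1=-\beta\sum g(y_\mu)g'(x_\mu)\xi_\mu$ yields

$$
|\nabla V_1|+|w\cdot\nabla V_1|\le CNh^{10}(1+a)/\sqrt L\qquad\text{on }D. \tag{11}
$$

The central step is the following lemma. For $r>\kappa$, the right hand side of (12) is $-Nr\phi'(r)$ up to a small error. One would expect this value for the radial field $v=w$. However, only of the order of $N$ examples have $x_\mu=O(1)$, too few for a uniform law of large numbers. A small correction of the field achieves the bound at every point of $D$.

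**Lemma 3.** *There is a $C^1$ vector field $v$ such that, on $D$, $|v-w|\le Ch^{13}$ and*

$$
\operatorname{div}v-v\cdot\nabla V\le N\big[(1-\kappa/r)_+-r^2+C\varepsilon\big]. \tag{12}
$$

*Proof.* We introduce auxiliary variables, in the spirit of [12, 13]. Differentiation and evaluation at $x=0$ verify the classical identity

$$1-g(x)^2=\frac4\pi\int_0^1 e^{-(1+u^2)x^2/2}\,\frac{du}{1+u^2}.$$

Expanding the exponential in (2) then gives $1+f(x)=\int e^{-mx^2/2}\,\nu(dm)$. The measure $\nu$ has finite moments, an atom of mass one at zero, and the rest of its mass on $[1,\infty)$. Thus

$$
e^{-V_0(w)}=\int e^{-w^TMw/2}\prod_\mu\nu(dm_\mu),\qquad M=\sum_\mu m_\mu\xi_\mu\xi_\mu^T. \tag{13}
$$

Let $\mathbb E_m$ denote the average over $m=(m_\mu)$ with the normalized weight (13) at given $w$. Under this average the $m_\mu$ are independent. The set $S=\{\mu:m_\mu>0\}$ contains $\mu$ with probability $f(x_\mu)/(1+f(x_\mu))$. For fields $u_m(w)$ and $v=\mathbb E_mu_m$, differentiation of $e^{-V_0}v$ gives

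$$
\operatorname{div}v-v\cdot\nabla V_0=\mathbb E_m\mathcal A_m,\qquad \mathcal A_m=\operatorname{div}u_m-u_m\cdot Mw. \tag{14}
$$

Let $\chi$ equal $1/(2\ell+1)$ on $[-\ell,\ell]$ and decrease linearly to zero at $\pm(\ell+1)$. Put $\psi(x)=\int_0^x(f-I\chi)$. Both $\psi$ and $\psi'$ are bounded. Because $\int(f-I\chi)=0$ and the integrand is even, both are $O(e^{-x^2/2})$ for $|x|\ge2\ell$.

Let $\Pi'$ project onto the eigenvectors of $M$ with eigenvalue at least $\varepsilon^2N/64$. We choose

$$
u_m=(1-\Pi')w+\frac{\mathbf 1\{|S|\le(1-\varepsilon)N\}}{N-|S|}\ \Pi_S\sum_{\mu\notin S}\psi(x_\mu)\,\xi_\mu, \tag{15}
$$

where the second term is zero if the indicator vanishes. Both projections depend on $m$ but not on $w$.

The first term contributes at most $N-\operatorname{rank}\Pi'$ to $\mathcal A_m$, since $(1-\Pi')w\cdot Mw\ge0$. We have $M\succeq X_{S_0}^TX_{S_0}$ for every $S_0\subset S$, so Lemma 2(iii) gives

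$$\operatorname{rank}\Pi'\ge\min(|S|,N)-3\varepsilon N .$$

If $|S|>(1-\varepsilon)N$, it follows that $\mathcal A_m\le4\varepsilon N$.

Otherwise the second term of (15) is present. It is orthogonal to $Mw$, because $Mw$ is a combination of the $\xi_\mu$ with $\mu\in S$. By Lemma 2(iv) with $S'=\mathcal N\setminus S$, its divergence is

$$\sum_{\mu\notin S}\psi'(x_\mu)\frac{|\Pi_S\xi_\mu|^2}{N-|S|}\le\sum_{\mu\notin S}f(x_\mu)-I\sum_{\mu\notin S}\chi(x_\mu)+C\varepsilon N.$$

The slab $A=\{\xi:|w\cdot\xi|\le\ell\}$ has $P\gamma(A)=\dfrac{2\ell\kappa N}{Ir}\,\big(1+O(L^{-1})\big)$. Lemma 2(i) and $r>1/h$ therefore imply

$$I\sum_{\mu\notin S}\chi(x_\mu)\ge I\,\frac{n(A)-N}{2\ell+1}\ge N\Big[\frac\kappa r-\frac{Ch}{\ell}-C\sqrt{\frac{h\ln L}{\ell}}\,\Big]\ge N\Big[\frac\kappa r-C\varepsilon\Big].$$

In both cases we obtain

$$\mathcal A_m\le N(1-\kappa/r)_++|Y|+C\varepsilon N,\qquad Y=\sum_{\mu\notin S}f(x_\mu)-|S| .$$

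Under $\mathbb E_m$, the variable $Y$ is a sum of independent terms of mean zero and variance $f(x_\mu)$. By (10), $\mathbb E_m|Y|\le\varepsilon N$. This bounds (14) by $N(1-\kappa/r)_++C\varepsilon N$.

It remains to estimate the size of the correction. Since $\mathbb E_m\,w^TMw=w\cdot\nabla V_0$, (10) gives

$$\mathbb E_m|\Pi'w|^2\le\frac{64\,w\cdot\nabla V_0}{\varepsilon^2N}\le Ch^{15}.$$

The second term of (15) has norm at most

$$C(\varepsilon N)^{-1}\big(\|X_{\mathcal N}\|\,|\mathcal N|^{1/2}+N/L\big)\le Ch^{13}.$$

Hence $|v-w|\le Ch^{13}$. Now (11) gives $|v\cdot\nabla V_1|\le\varepsilon N$, and the weight decay gives $v\cdot\nabla(Nr^2/2)\ge Nr^2-\varepsilon N$. Together these prove (12). ∎

We turn to the dynamics. Let $0\le F\le1$ be a smooth cutoff function, equal to one on a closed set $A$ and supported in a compact set $A^+$. Dynkin's formula and stationarity of $Z$ give

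$$
\int\mathbb P_w(A\text{ is hit by time }t)\,Z(dw)\le\int\big(F+t|\mathcal LF|\big)\,dZ\le L^C(1+t)\,Z(A^+). \tag{16}
$$

The last step holds for all cutoffs used below. They are functions of $|w|^2$ and $w\cdot b$ whose first two derivatives are bounded by a power of $L$. Also $|\nabla V|\le NL^2$ on their supports, by Lemma 2(ii).

*Proof of the lower bounds in (a) and (b).* In case (a), the student must cross the sphere $r=r_-$ before time $T$. Take $A^+=\{|r-r_-|\le\eta\}$ in (16) and divide by $Z(r\ge r_0)$. By Lemma 1(ii), whp over the examples,

$$\mathbb P(T\le t)\le(1+t)\exp\Big(-N\Big[\min_{|r-r_-|\le\eta}\phi-\phi(r_+)-o(1)\Big]\Big).$$

Letting $\eta\to0$ proves the lower bound in (a).

For (b) we use Itô's formula and (10). While $r$ stays in a fixed compact subset of $(0,\infty)$,

$$
r^2\text{ has drift }O(h^9/L^2)\text{ and quadratic variation }O\big(t/(NL^2)\big). \tag{17}
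$$

After first reaching $r=r_0/2$, the process thus whp needs a time of at least $L^2/h^{10}$ to leave the interval $(r_0/4,r_0)$. ∎

*Proof of the upper bounds in (a) and (b).* By Lemma 1, the conditioned Gibbs distribution satisfies $r\le h$ and $a\le h$ whp. So it suffices to treat an arbitrary starting point with these properties. We proceed in three steps. If initially $r\le2/h$, only the last one is needed.

First we bound the lowest Dirichlet eigenvalue $\Lambda$ of $-\mathcal L$ on $D$, by the vector field form of Cheeger's inequality [14]. Fix a small $\eta>0$ and define $\Xi(r)$ by

$$r\,\Xi'(r)=(1-\kappa/r-r^2+\eta)_+ .$$

Let $\Gamma_\eta$ be the total increase of $\Xi$. By (3), $\Gamma_\eta\to\Gamma$ as $\eta\to0$ in case (a), and $\Gamma_\eta=0$ for small $\eta$ in case (b). Put $\tilde V=V+N\Xi$. As $v\cdot\nabla r=r+O(h^{13}/L)$, Lemma 3 gives

$$\operatorname{div}v-v\cdot\nabla\tilde V\le-N\big[\min(\eta,r^2)-C\varepsilon\big]\le-\frac N{2h^2}\qquad\text{on }D.$$

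For $\varphi\in C_c^\infty(D)$, integration by parts yields

$$\frac{N}{2h^2}\int\varphi^2e^{-\tilde V}dw\le2\int\varphi\,(v\cdot\nabla\varphi)\,e^{-\tilde V}dw.$$

We apply the Cauchy–Schwarz inequality with $|v|\le2Lh^8$, and then replace $\tilde V$ by $V$. The result is

$$
\Lambda\ge\frac{N}{64L^2h^{20}}\,e^{-N\Gamma_\eta}. \tag{18}
$$

Second, we show that the student leaves $D$ through $r=1/h$. Let $2/h\le r\le h$ and $a\le h$ at $w_0$. The unit ball around $w_0$ lies in $D$, and on it $V\le CNh^{13}$. To see this, note that $V_0\le0$ and that

$$V_1(|w|b)\le\beta\sum_\mu|y_\mu|\big(1-g(|w||y_\mu|)\big)\le CP/|w|\le CNh.$$

Integrating (11) along the arc from $|w|b$ to $w$, which has length $ra\sqrt L$, adds at most $CNh^{13}$.

Up to time $t_0=L^{-4}$ the path whp stays in this ball, where $|\nabla V|\le NL^2$. By Girsanov's formula, its log-likelihood ratio relative to free diffusion is whp at most $N$. The free transition density at time $t_0$ is at most $(CL^4)^{N/2}$ in our normalization. So, after discarding an event of vanishing probability, the law of $w_{t_0}$ is bounded by $e^{Nh^{14}}Z$.

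The probability of then remaining in $D$ for a time $t$ is at most $e^{Nh^{14}}Z(D)e^{-\Lambda t}$. Since $Z(D)\le e^{CNh}$ by Lemma 1(i), this vanishes for

$$t=t_1:=128\,L^2h^{34}e^{N\Gamma_\eta}.$$

By (16) and Lemma 1(i), the probability of leaving through $r=h^8$ or $a=h^8$ within this time is at most

$$e^{Nh^{14}}L^C(1+t_1)\,e^{-cNh^{16}}\to0 .$$

Hence the student whp reaches $r=1/h$ by time $t_0+t_1$.

Third, consider any $w$ with $r\le3/h$ and $|w-b|\ge\delta$. Then

$$
(w-b)\cdot\nabla V=\beta\sum_\mu(x_\mu-y_\mu)\big(g(x_\mu)-g(y_\mu)\big)g'(x_\mu)+\frac{N}{L^2}\,w\cdot(w-b). \tag{19}
$$

Every term of the sum is nonnegative, and it is at least $c$ if $\xi_\mu$ lies in $A=\{|x|\le20,\ x-y\ge\delta/2\}$. This set has $\gamma(A)\ge c/(1+|w|)$:

- For $|w|\le10$, we have $\mathbb P(x-y\ge\delta/2)>0.3$ and $\mathbb P(|x|>20)<0.05$.
- For $|w|\ge10$, the event $1\le x\le2$ has probability at least $c/|w|$. Given this event, $y\le1/2$ holds with probability at least $1/2$.

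Since $h\gg\ln L$, Lemma 2(i) gives $n(A)\ge cNh$. The last term of (19) is at least $-N/(4L^2)$. Consequently the drift of $|w-b|^2$, which equals $2-2N^{-1}(w-b)\cdot\nabla V$, is at most $-1$. Its martingale part is $o(L^2/h^2)$ in probability, uniformly up to time $L^2$.

A student starting with $r\le2/h$ therefore whp reaches $|w-b|=\delta$ before time $L^2$ and before $r$ reaches $3/h$. Altogether $T\le L^2h^{35}e^{N\Gamma_\eta}$ whp, which proves both upper bounds. ∎

*Proof of (c).* Choose $r_1$ strictly between $\kappa$ and the value of the solution at $s_0$. Let $D'=D\cap\{r_1<r<r_0+1\}$. On this region $\phi'\ge c$, and by Lemma 1 the process starts in it whp.

Put $U=N\phi'(r)\,v/(2rL^2)$. We expand $\int|\nabla\varphi-\varphi U|^2dZ\ge0$, integrate the cross term by parts, and use Lemma 3. For $\varphi$ vanishing on $\partial D'$ this gives

$$
\int|\nabla\varphi|^2dZ\ge\frac{N^2}{L^2}\int\Big(\frac{\phi'^2}{4}-o(1)\Big)\varphi^2\,dZ. \tag{20}
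$$

We now use Davies' method of exponential weights [15]. Let $p_t$ be the density, relative to $Z$, of the process killed outside $D'$. For small $\eta$ of either sign set

$$\Theta(r)=\int_{r_0}^r\frac{d\rho}{\phi'(\rho)},\qquad \omega=-\frac\phi2+\eta\Theta,\qquad \varphi_t=e^{N\omega}p_t .$$

Since $\phi'^2/4-\omega'^2=\eta-\eta^2/\phi'^2$, inequality (20) implies, with norms in $L^2(Z)$,

$$\frac d{dt}\|\varphi_t\|^2=-\frac2N\int\Big(|\nabla\varphi_t|^2-\frac{N^2\omega'^2}{L^2}\varphi_t^2\Big)dZ\le-\frac{2N}{L^2}\big(\eta-C\eta^2-o(1)\big)\|\varphi_t\|^2 .$$

Write $K_0=\exp N(\frac12\ln L+c_*)$. Lemma 1(ii), applied on a fine partition in $r$, gives $\|\varphi_0\|^2\le e^{o(N)}/K_0$. Here we used that $\phi-\eta\Theta$ is increasing for small $|\eta|$. In the same way, for any fixed interval $\mathcal I\subset[r_1,r_0+1]$,

$$\int_{r\in\mathcal I}e^{-2N\omega}dZ\le K_0\exp N\big[\max_{\mathcal I}(-2\eta\Theta)+o(1)\big].$$

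By the Cauchy–Schwarz inequality, the probability of surviving to time $t=sL^2$ with $r\in\mathcal I$ is at most

$$\exp N\Big[-\min_{\mathcal I}\ \eta\,(\Theta+s)+C\eta^2s+o(1)\Big].$$

Choosing the sign of $\eta$ shows that any fixed deviation of $\Theta(r)$ from $-s$ has probability at most $e^{-cN}$, uniformly in $s\le s_0$. We take a union bound over integer times $t$. By (17), $r$ changes by $o(1)$ between consecutive ones. An exit through $a=h^8$ is excluded by (16) and Lemma 1, as before.

Hence whp the process stays in $D'$ up to time $s_0L^2$ and satisfies $\Theta(r)=-s+o(1)$ there. This is the asserted differential equation in integrated form. ∎

The barrier in (a) is purely entropic. Indeed, (19) is positive whenever $|w|>1$, so the energy has no stationary point outside the unit ball. The auxiliary variables suggest a simple picture of the spinodal. About $N\kappa/r$ examples are bound to the student, and each cancels the entropic expansion of one degree of freedom. Balance with the weight decay requires $1-\kappa/r=r^2$. The stable solution disappears when two thirds of the degrees of freedom are bound.

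On approaching the spinodal from below, $\Gamma\sim4\cdot3^{-1/4}(\kappa_c-\kappa)^{3/2}$. On approaching it from above, (c) shows that the passage from $r=1$ to $r=1/2$ takes a time asymptotic to $3^{-5/4}\pi(\kappa-\kappa_c)^{-1/2}L^2$. In both statements the limit (4) is taken first.

For small $\beta$ we have $I\sim2\beta/\sqrt\pi$, and (5) becomes $\beta\alpha_s=\pi/\sqrt{27\tilde\lambda}$. At $\tilde\lambda=0.001$ this leading term is $19.1$, to be compared with the value $21.6$ found at that finite weight decay in [3]. For large $\beta$, however, $I\sim\pi e^{\beta/2}/\sqrt\beta$. The spinodal then lies exponentially below the extrapolation of the high-temperature result. Condition (4) also admits $L=\sqrt N$, which corresponds to a standard normal prior on each component of $w$. In that case the threshold is $P=\sqrt{8\pi/27}\,N^{3/2}/I(\beta)$.

To summarize, for a single unit with weak weight decay the long phase of [3] exists at every fixed training temperature. Its lifetime changes from $e^{N\Gamma+o(N)}$ to $\tilde\lambda^{-1+o(1)}$ at the number of examples given by (5).

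Our results concern students which start close to the direction of the teacher, as they do in the long phase. We have not determined the escape time from a long vector of random direction, the worst-case mixing time, or the behaviour exactly at $\kappa_c$. Noisy outputs and networks with several hidden units remain to be studied. In these cases the unsaturated examples no longer have small residuals, so that estimate (11) would have to be replaced.
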